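# Multiple Instance Learning with Manifold Bags and a Few Clicks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the bags of a Multiple Instance Learning (MIL) problem are manifolds, even halfspaces cannot be PAC-learned from bag labels without a further assumption such as a margin. We ask how much extra supervision would make such assumptions unnecessary. The learner may pick a positive training bag and request a *click*, that is, one positive instance in it. For halfspaces, balls and boxes in $\mathbb{R}^N$, we show that $\Theta(N\log(1/\epsilon))$ clicks are necessary and sufficient to reach error $\epsilon$, whatever the volume, curvature and dimension of the bags. With $T\le\ln(1/\epsilon)$ rounds of interaction the answer is $\Theta(NT\epsilon^{-1/T})$. We then consider arbitrary hypothesis classes over unrestricted bags, and introduce a combinatorial rank that equals, exactly, the number of clicks needed for PAC-learnability. It follows that for every VC class the number of clicks is either eventually constant or logarithmic in $1/\epsilon$.

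## 1. Introduction

In Multiple Instance Learning (Dietterich et al., 1997), labels are attached to sets of instances, called bags, and a bag is positive exactly when one of its instances is. The appeal is cost: it is quicker to say that an image contains a face than to say where the face is.

For bags of bounded size little is lost by this economy, since sample complexity grows only logarithmically with the bag size (Sabato & Tishby, 2012). Babenko et al. (2011) observed that the bags produced by a sliding window are low dimensional manifolds, and that the picture then changes. They proved that halfspaces shatter arbitrarily many manifold bags, however small and flat the bags are required to be. They recovered generalization by assuming a margin, at a price that depends on the geometry of the bags.

A learner cannot arrange for its data to have a margin, but it can ask for more information. An annotator who has labeled an image positive has seen a face and could point at it. We call such an answer a *click*. Supervision of this general kind is used in practice (Settles et al., 2007; Papadopoulos et al., 2017). Clicking on every image would defeat the purpose of MIL, so we ask: **how many clicks make manifold bags learnable with no margin at all?** The question does not arise for bags of bounded size, where the answer is zero.

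In this work we determine this number up to constant factors for halfspaces, balls and boxes, for every number of rounds of interaction. The geometry of the bags turns out to have no effect on it. For general classes over unrestricted bags, we determine exactly when $k$ clicks suffice for arbitrarily small error, for each $k$.

Earlier work yields two upper bounds. If every positive bag is clicked, each example becomes a set on which the classifier must be constant, as in adversarially robust learning (Montasser et al., 2019). The recent results of Montasser (2026) and Hanneke & Shaeiri (2026) then give $O(d/\epsilon)$ clicks for VC-dimension $d$. Alternatively, an online learner (Littlestone, 1988) can be run with one click per false negative. The best such count is governed by the effective width of Raman et al. (2024), which is infinite already for intervals on a line. We reduce the first bound to $O(d\log(1/\epsilon))$ and show that intervals need one click. The logarithmic upper bound combines known tools, and a similar exponential gain is known for random counterexamples (Głuch & Urbanke, 2021). Our main contributions are the matching lower bound and the exact characterization.

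## 2. Problem Formulation and Analysis

Let $\mathcal I$ be the instance space and let $\mathcal B$ be a family of nonempty subsets of $\mathcal I$, the bags. We identify an instance classifier with its positive region. Any set $A\subset\mathcal I$ defines the bag classifier $\bar A(b)=\mathbf 1\{b\cap A\ne\emptyset\}$. The learner knows a hypothesis class $\mathcal H$. It receives $m$ independent bags from an unknown distribution $\mathcal D$, labeled by $\bar h^*$ for an unknown $h^*\in\mathcal H$. The error of a bag classifier is the probability that it mislabels a fresh bag.

To avoid questions of measurability we take $\mathcal D$ to have countable support. The lower bounds use only finite supports, and the upper bounds hold for any $\mathcal D$ under which the selection rules in their proofs are measurable.

### 2.1. Manifold Bags and Clicks

Following Babenko et al. (2011), a manifold bag is the image of a smooth embedding of $[0,1]^n$ in $\mathbb R^N$. Its condition number is at most $1/\tau$ if normals of length less than $\tau$ at distinct points never meet, so a large $\tau$ forces the bag to be nearly flat. We write $\mathcal B(V,n,\tau)$ for the set of all such bags with volume at most $V$ and condition number at most $1/\tau$.

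An *annotator* is a function $w$ that assigns to each positive bag $b$ an instance $w(b)\in b\cap h^*$. It is fixed before the sample is drawn and is otherwise arbitrary. Clicking on a positive training bag $b$ reveals $w(b)$. Clicks are requested in rounds, and each round may depend on the sample and on all earlier answers.

**Definition 1** *The error floor of $(\mathcal H,\mathcal B)$ is*
$$\mathcal E(q,T)=\inf_{m}\ \inf_{\text{learners}}\ \sup_{\mathcal D,\,h^*,\,w}\ \mathbb E[\mathrm{err}],$$
*where the learner uses $m$ labeled bags and at most $q$ clicks in at most $T$ rounds. It may be randomized and may output any bag classifier. We set $\mathcal E(q)=\inf_T\mathcal E(q,T)$.*

Thus $\mathcal E$ is the error that no number of labeled bags can remove, and PAC-learning with $q$ clicks is possible exactly when $\mathcal E(q)=0$. Our learners have access to entire bags, and we do not restrict their running time. The proofs of the theorems are in the Appendix.

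### 2.2. Learning Manifold Bags with Clicks

It matters that the annotator points. Yes/no questions, such as the label of a chosen instance or of a cropped bag, do not help, by a counting argument in the style of Kulkarni et al. (1993). Let $\mathcal D$ be uniform on $M$ shattered bags with random labels. Given its random seed and the unlabeled sample, a learner with $q$ binary answers outputs one of at most $2^{m+q}$ classifiers. By Fact 11, its expected error is at least $\frac12-\sqrt{(m+q)\ln 2/(2M)}$, which tends to $\frac12$ as $M$ grows.

#### 2.2.1. No Fixed Number of Clicks Suffices, However Smooth the Bags

One might expect a few clicks to finish the job. In the shattering construction of Babenko et al., the target touches the bags at a single anchor point, so one click identifies it. This is not so in general.

**Theorem 2** *Let $N>n\ge1$, $V>0$ and $0<\tau<\infty$, and let $\mathcal B=\mathcal B(V,n,\tau)$. Let $\mathcal H$ be the closed halfspaces, the closed balls, or the closed axis-parallel boxes in $\mathbb R^N$. Then for all $q\ge0$ and $T\ge1$,*
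$$\mathcal E(q,T)\ \ge\ \frac12\Big(1+\frac{2q}{\lfloor N/2\rfloor T}\Big)^{-T}\ \ge\ \frac12\,e^{-2q/\lfloor N/2\rfloor}.$$

A first attempt at a proof is to nest the anchor construction at many scales, so that a click reveals the target only down to the scale of the clicked bag. This fails, because the learner clicks on a bag of the finest scale. We therefore let *the target decide which bags live at which scale*. The bags are split into colors, and the target encodes an ordering of the colors from coarse to fine. Bag labels are independent of this ordering. A click resolves its own color and all coarser ones, which is a uniformly random fraction of the colors that remained.

#### 2.2.2. Logarithmically Many Clicks Suffice

To match Theorem 2, we spend each round on the positive bags that are not yet explained. A *constraint* is a pair $(E,y)$ with $E\subset\mathcal I$ and $y\in\{0,1\}$. A classifier satisfies it if it gives label $y$ to every point of $E$. Fix a rule that assigns a satisfying hypothesis to each finite set of constraints that is satisfiable in $\mathcal H$.

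Given a list $F$ of constraints, keep each one independently with probability $1/2$ and apply the rule. Let $\mathrm{VOTE}(F)$ be the set of instances that the resulting hypothesis contains with probability at least $1/2$.

---

**Algorithm 1** Covering by Clicks

**Input:** $m$ labeled bags, budgets $q$ and $T$

1. Split the sample into $2T$ blocks of $m'=\lfloor m/(2T)\rfloor$ bags. Set $a=\lfloor q/T\rfloor$ and $A=\emptyset$.
2. **For** $t=1,\dots,T$:
   - **Select** the first $a$ positive bags of block $2t-1$ that miss $A$. If there are fewer than $a$, skip this round.
   - **Click** on them, obtaining $x_1,\dots,x_a$.
   - **List** in $F$ the constraints $(\{x_i\},1)$. For each bag $b$ of block $2t$, add $(b,0)$ if $b$ is negative and $(\emptyset,0)$ otherwise.
   - **Update** $A\leftarrow A\cup\mathrm{VOTE}(F)$.
3. **Return** $\bar A$.

---

**Theorem 3** *Let $\mathcal B$ be any bag space, and let $\mathrm{VC}(\mathcal H)\le d$ with $d\ge1$. If $q\ge40dT$, then Algorithm 1 satisfies*
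$$\mathbb E[\mathrm{err}]\ \le\ \Big(\frac{40dT}{q}\Big)^{T}+\frac{4qT}{m}.$$

Taking $T=\lceil\log_2(2/\epsilon)\rceil$ and $q=80dT$ gives expected error $\epsilon$ from $O(d\log(1/\epsilon))$ clicks and $O(d\log^2(1/\epsilon)/\epsilon)$ labeled bags. Up to logarithmic factors, this is the number of examples used by fully supervised learning.

The three classes of Theorem 2 have VC-dimension at most $2N$. For them, Theorem 2 shows that $\mathcal E(q,T)\le\epsilon$ requires
$$q\ \ge\ \tfrac12\lfloor N/2\rfloor\, T\big((2\epsilon)^{-1/T}-1\big)\ \ge\ \tfrac12\lfloor N/2\rfloor\ln\tfrac1{2\epsilon},$$
while Theorem 3 shows that $q\ge80NT\epsilon^{-1/T}$ is enough. If $\epsilon\le1/4$ and $T\le\ln(1/\epsilon)$, then $(2\epsilon)^{-1/T}\ge\sqrt e$, so the two bounds match. For larger $T$ we use only $\lceil\ln(1/\epsilon)\rceil$ rounds. This gives the following.

**Corollary 4** *In the setting of Theorem 2, let $0<\epsilon\le1/4$. The least $q$ with $\mathcal E(q,T)\le\epsilon$ is $\Theta(NT\epsilon^{-1/T})$ if $T\le\ln(1/\epsilon)$, and $\Theta(N\log(1/\epsilon))$ otherwise. The implied constants are absolute.*

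Note that $V$, $n$ and $\tau$ do not appear. Short and nearly straight curves need as many clicks, up to a constant factor, as arbitrary sets.

### 2.3. Learning with a Fixed Number of Clicks

We now ask which classes can be learned to arbitrary accuracy with a fixed budget of clicks. The nested structure behind Theorem 2 turns out to be the only obstruction.

**Definition 5** *A $(k,K)$-forest in $\mathcal H$ consists of instances $x_v$, indexed by the words $v$ of length $1,\dots,k$ over a $K$-letter alphabet, and hypotheses $h_\ell\in\mathcal H$, indexed by the words $\ell$ of length $k$, such that*
$$x_v\in h_\ell\iff v\text{ is a prefix of }\ell .$$
*The forest rank $\mathrm{RANK}(\mathcal H)$ is the supremum of those $k\ge0$ for which $\mathcal H$ has a $(k,K)$-forest for every $K$.*

A $(0,K)$-forest is a single hypothesis. Rank zero means that the star number centered at the all-negative classifier is finite (see Hanneke, 2024).

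**Theorem 6** *For every $\mathcal H$ and $\mathcal B$, if $\mathrm{RANK}(\mathcal H)=k<\infty$, then some learner making at most $k$ clicks has expected error $O(\log m/m)$, with a constant that depends only on $\mathcal H$.*

*If $\mathcal B$ contains all nonempty finite subsets of $\mathcal I$, then*
$$\mathcal E(q)=0\iff q\ge \mathrm{RANK}(\mathcal H),$$
*and $\mathrm{RANK}(\mathcal H)=\infty$ implies $\mathcal E(q)\ge\frac12e^{-2q}$ for all $q$.*

The difficulty in the upper bound is that no click may be wasted, although the annotator chooses the answers. Before each click, our learner uses bag labels alone to explain some of the positive bags. It does so in such a way that *any* answer on *any* remaining bag lowers the bound on the depth of the forests that the remaining bags can support.

**Corollary 7** *Let $\mathcal B$ contain all nonempty finite sets, and let $q(\epsilon)$ be the least $q$ with $\mathcal E(q)\le\epsilon$. Exactly one of the following holds.*

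1. *The rank is finite, and $q(\epsilon)=\mathrm{RANK}(\mathcal H)$ for all small enough $\epsilon$.*
2. *The rank is infinite, the VC-dimension is finite, and $q(\epsilon)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.*
3. *The VC-dimension is infinite, and no $q$ suffices for any $\epsilon<1/2$.*

The cases are disjoint because a large enough shattered set carries any given forest. The first two follow from Theorems 3 and 6. For the third, clicks on singleton bags carry no information, so the usual VC lower bound applies.

## 3. Examples

**Unions of intervals.** Unions of at most $k$ closed intervals of $\mathbb R$ have rank $k$, although their online mistake bound is infinite. The rank is at least $k$ because the class contains all $k$-point sets.

Conversely, suppose there is a $(k+1,2k+3)$-forest. Its points are distinct. Build a word one letter at a time. At each step, order on the line the at most $k$ points already chosen together with the $2k+3$ candidates. At most $2k+2$ candidates are extreme or adjacent to a chosen point, so we can choose one whose two neighbors are both candidates. The hypothesis of the final word contains the $k+1$ chosen points and none of the rejected candidates. It therefore needs $k+1$ intervals, a contradiction.

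**Every finite budget occurs for manifold bags.** This is shown by a simple class.

**Proposition 8** *Let $N,n,V,\tau$ be as in Theorem 2 and let $k\ge1$. The class of subsets of $\mathbb R^N$ with at most $k$ points is PAC-learnable over $\mathcal B(V,n,\tau)$ with $k$ clicks, and not with $k-1$.*

**Connectedness can help.** For manifold bags the rank is always an upper bound, but it is not always attained. Slabs $\{x:s\le x_1\le t\}$ have rank one, like intervals. Yet a manifold bag projects onto an interval of the first axis, so its label is decided by two comparisons with the endpoints. The bag class then has finite VC-dimension, and no click is needed.

## 4. Conclusion

The failure of PAC-learning for manifold bags can be repaired with very little instance-level supervision. For halfspaces, balls and boxes the required number of clicks is $\Theta(N\log(1/\epsilon))$, regardless of the geometry of the bags. Over unrestricted bags, the forest rank gives the exact number of clicks that makes a class learnable.

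Our results assume noiseless labels and clicks, and our learners are improper and not claimed to be efficient. Removing these restrictions, and finding the exact analogue of the rank for connected bags, remain open.

## A. Appendix: Proofs

### A.1. Proof of Theorem 2

We first isolate a structure that forces many clicks, and then realize it with manifold bags.

Fix $k,M\ge1$. A *letter* is a pair $(c,\sigma)$ with a color $c\in[k]$ and a pattern $\sigma\in\{0,1\}^M$. Patterns play the role of the anchor points of Babenko et al. (2011).

**Notation:**

- $W$ is the set of nonempty words whose letters have distinct colors, and $\Lambda\subset W$ is the set of those of length $k$.
- For $\ell\in\Lambda$, $\ell|c$ is the prefix of $\ell$ that ends at the letter of color $c$, and $\sigma^\ell_c$ is the pattern of that letter.
- $W_{c,i}$ is the set of words in $W$ whose last letter is some $(c,\sigma)$ with $\sigma(i)=1$.

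No word of $W_{c,i}$ is a prefix of another. A word $\ell\in\Lambda$ has a prefix in $W_{c,i}$ if and only if $\sigma^\ell_c(i)=1$, and that prefix is then $\ell|c$.

**Definition 9** *The pair $(\mathcal H,\mathcal B)$ hides $B$ orders of length $k$ if for every $M$ there are bags $b_{j,c,i}\in\mathcal B$, instances $x_{j,v}$ and hypotheses $h_{\boldsymbol\ell}\in\mathcal H$, indexed by $j\in[B]$, $c\in[k]$, $i\in[M]$, $v\in W$ and $\boldsymbol\ell=(\ell_1,\dots,\ell_B)\in\Lambda^B$, such that*
$$\sigma_c^{\ell_j}(i)=0\ \Rightarrow\ h_{\boldsymbol\ell}\cap b_{j,c,i}=\emptyset,\qquad \sigma_c^{\ell_j}(i)=1\ \Rightarrow\ x_{j,\ell_j|c}\in h_{\boldsymbol\ell}\cap b_{j,c,i}.$$

**Lemma 10** *If $(\mathcal H,\mathcal B)$ hides $B$ orders of length $k$, then*
$$\mathcal E(q,T)\ge\frac12\Big(1+\frac{2q}{BT}\Big)^{-T}-\frac1{2k}.$$
*If $B=1$ and $q<k$, then also $\mathcal E(q)\ge 1/(2k\cdot k!)$.*

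*Proof.* Fix $m$ and a learner. The $BkM$ bags are shattered, hence distinct. Let $\mathcal D$ be uniform on them. Draw $\boldsymbol\ell$ uniformly, and take $h^*=h_{\boldsymbol\ell}$ and $w(b_{j,c,i})=x_{j,\ell_j|c}$. The $B$ orderings of the colors and the $BkM$ bag labels are then independent and uniform.

We help the learner by answering a click on $b_{j,c,i}$ with the whole word $\ell_j|c$. Call color $c$ *open* in group $j$ if it has not appeared in any answer for that group.

Fix the learner's seed and the unlabeled sample. Observing a given transcript is equivalent to the event that the sampled bags have given labels and that each $\ell_j$ begins with a given word, namely the longest answer so far in group $j$. Hence, conditionally on the transcript, the open colors of each group are in uniformly random order, and the labels of unsampled bags with open colors are fair coins. If $r_j$ colors are open in group $j$ at the end, and $\bar r=\frac1B\sum_j r_j$, then
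$$\mathbb E[\mathrm{err}]\ \ge\ \frac12\Big(\frac{\mathbb E\bar r}{k}-\frac{m}{BkM}\Big).\tag{1}$$
We bound $\mathbb E\bar r$ independently of $M$, and then let $M\to\infty$.

Let $\psi(r)=\sum_{i=1}^r1/i$. Suppose a group has $r$ open colors, a round clicks on bags of $a$ of these colors, and $r'$ colors remain open afterwards. We claim that, conditionally on the past,
$$\mathbb E\,\psi(r')=\psi(r)-\psi(a).\tag{2}$$
This is the classical count of records. List the open colors with the $a$ requested ones first. Call a color a record if it occurs later in the hidden order than every color listed before it. The $i$-th listed color is a record with probability $1/i$, so the unrequested colors contribute $\psi(r)-\psi(a)$ records in expectation. These are exactly the records of the sublist of colors that remain open. Given which colors remain open, their order is uniform, so the same expectation equals $\mathbb E\psi(r')$. This proves (2).

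Let $a_{j,t}$ be the value of $a$ for group $j$ in round $t$, so that $\sum_{j,t}a_{j,t}\le q$. We have $\psi(a)\le\ln(1+2a)$ and $\psi(k)-\psi(r)\ge\ln\frac{k+1}{r+1}$. Summing (2) and using concavity of the logarithm,
$$\frac1B\sum_j\mathbb E\ln\frac{k+1}{r_j+1}\ \le\ \frac1B\,\mathbb E\sum_{j,t}\ln(1+2a_{j,t})\ \le\ T\ln\Big(1+\frac{2q}{BT}\Big).$$
Jensen's inequality gives $\mathbb E\bar r+1\ge(k+1)(1+\frac{2q}{BT})^{-T}$. With (1), this proves the first bound.

For the second, we may assume that clicks are made one at a time. A click on a closed color closes nothing further. When $r$ colors are open, a click on an open color closes only that color with probability $1/r$. With probability at least $1/k!$ this happens at every such click, and then some color remains open because $q<k$. Thus $\mathbb E\bar r\ge1/k!$, and (1) applies. ∎

It remains to show that each class in Theorem 2 hides $B=\lfloor N/2\rfloor$ orders of every length $k$. The theorem then follows from Lemma 10 as $k\to\infty$.

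**Nested bumps.** Let $\alpha\in(0,1]$, to be chosen later. By induction on word length, choose centers $u_v$ and radii $\delta_v\in(0,\frac12)$ for $v\in W$, with $I_v=[u_v-3\delta_v,u_v+3\delta_v]$, so that:

- the intervals of the one-letter words are disjoint and lie in $(0,\alpha)$;
- the intervals of the one-letter extensions of $v$ are disjoint and lie in $(u_v-\delta_v^2,\,u_v+\delta_v^2)$.

If neither of two words is a prefix of the other, their intervals are disjoint. Hence, for $\ell\in\Lambda$, we have $|u_\ell-u_v|<\delta_v^2$ if $v$ is a prefix of $\ell$, and $|u_\ell-u_v|>3\delta_v$ otherwise.

Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\phi(0)=1$. Put $\kappa=\min_v\delta_v^2$ and
$$g_{c,i}(u)=-\kappa+\sum_{v\in W_{c,i}}2\delta_v^2\,\phi\Big(\frac{u-u_v}{\delta_v}\Big),\qquad u\in[0,\alpha].$$
The summands have disjoint supports. So $|g_{c,i}''|\le2\|\phi''\|_\infty$, and $g_{c,i}(u_v)=2\delta_v^2-\kappa$ for $v\in W_{c,i}$, a value that does not depend on $i$. For $p\in\{1,2\}$ we have
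$$\begin{aligned}\sigma_c^\ell(i)=1&\ \Rightarrow\ g_{c,i}(u_v)>|u_v-u_\ell|^p\ \text{ for }v=\ell|c,\\ \sigma_c^\ell(i)=0&\ \Rightarrow\ g_{c,i}(u)<|u-u_\ell|^p\ \text{ for all }u.\end{aligned}\tag{3}$$
The first line holds because $g_{c,i}(u_v)\ge\delta_v^2>|u_v-u_\ell|$. For the second, suppose $g_{c,i}(u)\ge0$. Then $|u-u_v|\le\delta_v$ for some $v\in W_{c,i}$, and this $v$ is not a prefix of $\ell$. So $|u-u_\ell|>2\delta_v$, and $|u-u_\ell|^p>4\delta_v^2>g_{c,i}(u)$.

**Halfspaces and balls.** Group $2B$ of the coordinates into planes, writing $(u^j,z^j)$ for the coordinates of plane $j$. With $\theta_j=u_{\ell_j}$, let
$$h_{\boldsymbol\ell}=\Big\{x:\ \sum_{j}\frac{z^j+2\theta_ju^j}{1+\theta_j^2}\ge1\Big\}.$$
Let $b_{j,c,i}$ be the graph of $f(u)=1-u^2+g_{c,i}(u)$ in plane $j$, with all other coordinates zero. The point of this graph above $u$ lies in $h_{\boldsymbol\ell}$ if and only if $g_{c,i}(u)\ge(u-\theta_j)^2$. Let $x_{j,v}$ be the point $(u_v,\,1-u_v^2+2\delta_v^2-\kappa)$ of plane $j$. Then (3) with $p=2$ gives both implications of Definition 9.

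The finitely many points that $h_{\boldsymbol\ell}$ is required to contain lie in its interior. So $h_{\boldsymbol\ell}$ may be replaced by a large ball that lies inside it and contains these points.

**Boxes.** Use coordinates $(u^j,z^j)$ rotated by $45^\circ$ within each plane, so that $\{z^j\ge|u^j-\theta_j|\}$ is an axis-parallel quadrant. Let $b_{j,c,i}$ be the graph of $f=g_{c,i}$ in plane $j$. Set its coordinates in every other plane to $(0,1)$, a point of all these quadrants, and set any remaining coordinate to zero. Place $x_{j,v}$ in the same way, at $(u_v,2\delta_v^2-\kappa)$ in plane $j$. Let $h_{\boldsymbol\ell}$ be the set of points of a large cube that satisfy all $B$ quadrant conditions. Now (3) with $p=1$ gives both implications.

**Dimension, curvature and volume.** In each case $|f''|\le C:=2+2\|\phi''\|_\infty$ and $f'(0)=0$. So $|f'|\le C\alpha$, and each curve has length at most $\alpha(1+C\alpha)$.

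Take the product of each curve with $[0,\zeta]^{n-1}$, using $n-1\le N-2$ directions orthogonal to its plane. The curves are compact, the hypotheses are closed, and both are finite in number. Hence for small $\zeta\in(0,1]$ no empty intersection becomes nonempty.

By Taylor's theorem, for any two points $x,x'$ of such a bag, $x'-x$ is within $C\|x'-x\|^2/2$ of the tangent space at $x$. Scale all bags, points and hypotheses by $C\tau$, so that this bound becomes $\|x'-x\|^2/(2\tau)$. Suppose $x\neq x'$ and $x+\xi=x'+\xi'$, where $\xi,\xi'$ are normals at $x,x'$ of length less than $\tau$. Then
$$\|x'-x\|^2=\langle x'-x,\ \xi-\xi'\rangle\le(\|\xi\|+\|\xi'\|)\frac{\|x'-x\|^2}{2\tau}<\|x'-x\|^2,$$
which is impossible. So the condition number is at most $1/\tau$. The volume is at most $(C\tau)^n\alpha(1+C\alpha)$, which is at most $V$ for small $\alpha$. The theorem follows. ∎

### A.2. Proof of Theorem 3

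**Fact 11 [Sauer's and Massart's lemmas; see Shalev-Shwartz & Ben-David (2014)]** *A class of VC-dimension at most $d$ induces at most $(es/d)^d$ labelings of $s\ge d$ points. If $G\subset\{\pm1\}^s$ and $\xi$ is uniform in $\{\pm1\}^s$, then $\mathbb E\max_{g\in G}\langle\xi,g\rangle\le\sqrt{2s\ln|G|}$.*

**Lemma 12 [adapted from Montasser (2026) and Hanneke & Shaeiri (2026)]** *Let $F$ be a list of constraints $(E_i,y_i)$ that is satisfiable in $\mathcal H$, and let $F_{-i}$ omit the $i$-th. Then $\mathrm{VOTE}(F_{-i})$ violates $(E_i,y_i)$ for at most $40d$ indices $i$.*

*Proof.* Let $J$ be the set of these indices, and assume $|J|\ge d$. For $i\in J$, fix $x_i\in E_i$ that $\mathrm{VOTE}(F_{-i})$ mislabels. Set $g_i(h)=1$ if $h$ mislabels $x_i$, and $g_i(h)=-1$ otherwise.

Let $R$ be a uniformly random set of indices, and let $h_R$ be the hypothesis assigned to the corresponding constraints. Put $\xi_i=-1$ if $i\in R$ and $\xi_i=1$ otherwise. If $i\in R$, then $g_i(h_R)=-1$. Given $i\notin R$, we have $g_i(h_R)=1$ with probability at least $1/2$. Thus $\mathbb E[\xi_ig_i(h_R)]\ge1/2$, and Fact 11 gives
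$$\frac{|J|}2\ \le\ \mathbb E\max_{h\in\mathcal H}\sum_{i\in J}\xi_ig_i(h)\ \le\ \sqrt{2|J|\,d\ln(e|J|/d)}.$$
So $z=|J|/d$ satisfies $z\le8(1+\ln z)$, which forces $z<40$. ∎

Let $p_t$ be the probability that a fresh bag is positive and misses $A$ after round $t$. Condition on the blocks used before round $t$.

*Skipped rounds.* The round is skipped with probability $\Pr[\mathrm{Bin}(m',p_{t-1})<a]$. For any $p$,
$$p\cdot\Pr[\mathrm{Bin}(m',p)<a]\le\frac a{m'+1}.$$
Indeed, the left side is the probability that $m'+1$ trials have at most $a$ successes and that the last trial is one of them. The bound follows by symmetry.

*Other rounds.* Given that the round is not skipped, the $a$ clicked bags are independent draws from $\mathcal D$ conditioned on being positive and missing $A$. Let $b$ be one more such draw. The $a+1$ constraints given by their clicks are exchangeable. By Lemma 12, $w(b)\notin\mathrm{VOTE}(F)$ with probability at most
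$$\beta:=\frac{40d}{a+1}\le\frac{40dT}{q}\le1 .$$

Combining the two cases, $\mathbb Ep_t\le\beta\,\mathbb Ep_{t-1}+a/(m'+1)$, and hence $\mathbb Ep_T\le\beta^T+q/(m'+1)$.

*False positives.* The $m'$ constraints from block $2t$ are exchangeable with the constraint made in the same way from a fresh bag. By Lemma 12, a fresh bag is negative and meets $\mathrm{VOTE}(F)$ with probability at most $40d/(m'+1)$. Over all rounds this contributes at most $40dT/(m'+1)\le q/(m'+1)$.

Since $m'+1>m/(2T)$, the expected error is at most $\beta^T+4qT/m$. ∎

### A.3. Proof of Theorem 6

**Lower bounds.** Suppose $\mathcal H$ has $(k,K)$-forests for all $K$, and $\mathcal B$ contains all nonempty finite sets. Given $M$, take a forest over the alphabet $[k]\times\{0,1\}^M$ and let $b_{1,c,i}=\{x_v:v\in W_{c,i}\}$. These bags, with the points and hypotheses of the forest, hide one order of length $k$. Lemma 10 gives $\mathcal E(q)>0$ for $q<k$. If the rank is infinite, letting $k\to\infty$ gives $\mathcal E(q)\ge\frac12e^{-2q}$.

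**Upper bound.** We build a sample compression scheme. The use of the minimax theorem with the dual VC-dimension follows Moran & Yehudayoff (2016) and Montasser et al. (2019). Step 1 of Lemma 15 resembles the argument for fractional domination in tournaments (see Alon et al., 2006).

**Fact 13 [approximations; Vapnik & Chervonenkis (1971)]** *For all $d$ and $\eta>0$ there is an integer $s(d,\eta)$ with the following property. For any set family of VC-dimension at most $d$ and any finitely supported distribution, there is a list of $s(d,\eta)$ points of the support in which the frequency of every set is within $\eta$ of its probability.*

**Fact 14 [unions and duals; Blumer et al. (1989), Assouad (1983)]** *Let a family have VC-dimension at most $d$, where $d\ge1$. The unions of at most $t$ of its members have VC-dimension at most $2dt\log_2(3t)$. Its dual family has VC-dimension less than $2^{d+1}$.*

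**Notation:** Fix $K\ge2$, $j\ge0$ and a finite $d\ge\max\{1,\mathrm{VC}(\mathcal H)\}$.

- A *$(j,K)$-tree* is a $(j,K)$-forest together with a root point that lies in all its hypotheses. It has $t=1+K+\dots+K^j$ points and at most $t$ hypotheses.
- The *shadow* $\mathrm{sh}(\Gamma)$ of a tree $\Gamma$ is the union of its hypotheses.
- A tree or forest lies *over* a set $U$ of bags if each of its points belongs to some bag of $U$.
- For $\mathcal G\subset\mathcal H$ and a set $Z$ of bags, $\mathcal G_Z$ consists of the hypotheses in $\mathcal G$ that miss every bag of $Z$.
- For a $t$-tuple $P$ of bags, $\mathrm{TREE}(\mathcal G,P,Z)$ is a $(j,K)$-tree in $\mathcal G_Z$ whose $i$-th point lies in the $i$-th bag of $P$. It is chosen by a rule fixed in advance, and is defined whenever such a tree exists.

Observe that $K$ trees, none of which has a point in the shadow of another, together form a $(j+1,K)$-forest.

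Put $\eta=1/(4tK^2)$, $s=s(d,\eta/t)$ and $L=s(d^*,\eta)$. Here $d^*$ is the bound from Fact 14 on the dual VC-dimension of unions of $t$ hypotheses.

**Lemma 15** *Let $U$ and $Y$ be finite sets of bags, and suppose $\mathcal G\subset\mathcal H$ has no $(j+1,K)$-forest over $U$. Then there are $A\subset\mathcal I$ and $Z\subset Y$ with $|Z|\le s$ such that:*

1. *$A$ misses every bag of $Y$.*
2. *$\mathcal G_Z$ has no $(j,K)$-tree over $U'=\{b\in U:b\cap A=\emptyset\}$.*
3. *Either $A=\emptyset$, or $A$ is the set of points that lie in more than $2\eta L$ of the shadows of $L$ trees $\mathrm{TREE}(\mathcal G,P_l,Z_l)$, where $P_l\in U^t$, $Z_l\subset Y$ and $|Z_l|\le s$.*

*Proof.* Let $\mathcal C$ be the finite set of all trees $\mathrm{TREE}(\mathcal G,P,Z')$ that are defined, with $P\in U^t$, $Z'\subset Y$ and $|Z'|\le s$. For a distribution $\pi$ on $\mathcal C$, write $\pi[x]=\Pr_{\Gamma\sim\pi}[x\in\mathrm{sh}(\Gamma)]$. Call $\pi$ *safe* if $\pi[z]\le\eta$ for every $z\in\bigcup Y$. The safe distributions form a compact convex set $\Pi$. If $\Pi$ is empty, set $A=\emptyset$ and go to Step 3.

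*Step 1: a dominating distribution.* Let $f(\pi,\pi')$ be the probability that $\mathrm{sh}(\Gamma)$ contains a point of $\Gamma'$, for independent $\Gamma\sim\pi$ and $\Gamma'\sim\pi'$. Draw $K$ independent trees from $\pi'$. They cannot form a $(j+1,K)$-forest, so one of them has a point in the shadow of another. A union bound gives $f(\pi',\pi')\ge1/K^2$. Since $f$ is bilinear, the minimax theorem yields
$$\max_{\pi\in\Pi}\min_{\pi'\in\Pi}f(\pi,\pi')=\min_{\pi'\in\Pi}\max_{\pi\in\Pi}f(\pi,\pi')\ge\frac1{K^2}.$$
Let $\pi^*$ attain the maximum on the left.

*Step 2: the set $A$.* The sets $\{\Gamma\in\mathcal C:x\in\mathrm{sh}(\Gamma)\}$, for $x\in\mathcal I$, have VC-dimension at most $d^*$. By Fact 13 there are $L$ trees in $\mathcal C$ such that, for every $x$, the fraction of their shadows containing $x$ is within $\eta$ of $\pi^*[x]$. Define $A$ from these trees as in property 3. Since $\pi^*$ is safe, property 1 holds. Moreover, $\pi^*[x]\le3\eta$ for all $x\notin A$.

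*Step 3: the set $Z$.* Let $\mathcal C'\subset\mathcal C$ consist of the trees with no point in $A$. No safe distribution is supported on $\mathcal C'$. This is trivial if $\Pi$ is empty. Otherwise, such a $\pi'$ would have $f(\pi^*,\pi')\le3t\eta<1/K^2$, contradicting Step 1.

If $\mathcal C'$ is empty, set $Z=\emptyset$. Otherwise $\bigcup Y$ is nonempty, and
$$\min_{\pi\text{ on }\mathcal C'}\ \max_{z\in\bigcup Y}\pi[z]>\eta .$$
Only finitely many patterns of membership in the shadows occur, so this is the value of a finite game. By the minimax theorem, there is a finitely supported distribution $\nu$ on $\bigcup Y$ with $\nu(\mathrm{sh}(\Gamma))>\eta$ for all $\Gamma\in\mathcal C'$. Each such tree therefore has a hypothesis of $\nu$-mass greater than $\eta/t$.

By Fact 13, some list of $s$ points of $\bigcup Y$ meets every hypothesis of $\nu$-mass greater than $\eta/t$. For each of these points, put into $Z$ one bag of $Y$ that contains it. In both cases, every tree of $\mathcal C'$ has a hypothesis that meets a bag of $Z$.

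*Step 4: property 2.* Suppose $\mathcal G_Z$ had a $(j,K)$-tree over $U'$. Then $\mathrm{TREE}(\mathcal G,P,Z)$ would be defined for some $P\in(U')^t$. Its points lie in bags that miss $A$, so it belongs to $\mathcal C'$. Its hypotheses miss every bag of $Z$. This contradicts Step 3. ∎

**The learner.** Let $\mathrm{RANK}(\mathcal H)=k<\infty$, and fix $K\ge2$ such that $\mathcal H$ has no $(k+1,K)$-forest. In particular, $\mathrm{VC}(\mathcal H)$ is finite. Let $Y$ be the set of negative training bags. Start with $U$ equal to the set of positive training bags and with $\mathcal G=\mathcal H$. For $j=k,k-1,\dots,0$:

1. Apply Lemma 15 to obtain $A_j$ and $Z$. Remove from $U$ the bags that meet $A_j$, and replace $\mathcal G$ by $\mathcal G_Z$.
2. If $U$ is empty, stop and output $\bar A$, where $A$ is the union of the sets $A_j$ found so far.
3. Otherwise click on any bag of $U$, obtaining $x$, and replace $\mathcal G$ by $\{h\in\mathcal G:x\in h\}$.

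Throughout, $h^*\in\mathcal G$. We check that at the start of stage $j$ the class $\mathcal G$ has no $(j+1,K)$-forest over $U$, as Lemma 15 requires. This holds for $j=k$. After step 1 of stage $j$, there is no $(j,K)$-tree over $U$. After step 3 there is then no $(j,K)$-forest over $U$, since adding the root $x$ would turn it into such a tree. This is the requirement for stage $j-1$.

At stage $0$, the set $U$ must be empty after step 1. Otherwise $h^*$ and a positive instance of a remaining bag would form a $(0,K)$-tree over $U$. So the learner stops after at most $k$ clicks. Its output meets every positive training bag and no negative one.

**Generalization.** Regard a training example as a triple $(b,y,w(b))$, with a dummy last entry when $y=0$. These triples are i.i.d. At each stage, $\mathcal G$ is determined by the earlier clicks and the earlier sets $Z$. By property 3, $A_j$ is determined by $\mathcal G$ and at most $L(t+s)$ training bags. The output is therefore a fixed function of a list of at most $c_1$ training triples and one of at most $c_2$ messages describing their roles, where $c_1$ and $c_2$ depend only on $k$, $K$ and $d$.

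We conclude as in Littlestone & Warmuth (1986). For fixed sample indices and a fixed message, the resulting classifier is independent of the other examples. If its error exceeds $\epsilon$, it is consistent with them with probability at most $e^{-\epsilon(m-c_1)}$. Hence
$$\Pr[\mathrm{err}>\epsilon]\le c_2(m+1)^{c_1}e^{-\epsilon(m-c_1)}.$$
Integrating the minimum of this bound and $1$ gives $\mathbb E[\mathrm{err}]=O(\log m/m)$. ∎

### A.4. Proof of Proposition 8

For $K\ge2$, each hypothesis of a $(k+1,K)$-forest contains $k+1$ distinct points. So the rank is at most $k$, and $k$ clicks suffice by Theorem 6.

For the lower bound we use the notation of Appendix A.1. Choose distinct numbers $u_v\in[0,\alpha]$ for $v\in W$. In one coordinate plane, let $x_{1,v}=(u_v,0)$ and $h_\ell=\{x_{1,v}:v\text{ a prefix of }\ell\}$. Let $b_{1,c,i}$ be the graph over $[0,\alpha]$ of
$$f(u)=\lambda\prod_{v\in W_{c,i}}(u-u_v),$$
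where $\lambda>0$ is small enough that $|f'|\le C\alpha$ and $|f''|\le C$. This curve contains $x_{1,v}$ if and only if $v\in W_{c,i}$. Thickening and scaling as in Appendix A.1 gives bags in $\mathcal B(V,n,\tau)$ that hide one order of length $k$. Lemma 10 then gives $\mathcal E(k-1)>0$. ∎
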